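\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\Wt}{\tilde{\mathbf{W}}}
\newcommand{\Zt}{\tilde{\mathbf{Z}}}
\newcommand{\Ht}{\tilde{\mathbf{H}}}

\begin{document}

\title{A Short Proof of the Asymptotic Normality of the Pooled Bewley
Estimator in Dynamic Heterogeneous Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Chudik, Pesaran and Smith that the
pooled Bewley (PB) estimator of a long-run coefficient is asymptotically
normal as the panel dimensions $n$ and $T$ grow jointly. The sampling errors
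of each unit are collected in one scalar, and the contribution of the unit to
the estimator is expanded in this scalar by linear algebra alone. No moment of
an inverse matrix is needed, and no bias term has to be evaluated. The proof
covers the original theorem in full. It also shows that the high-level
eigenvalue conditions can be replaced by lower bounds on two variances, that
eight moments of the shocks suffice, and that the relative rate need only
satisfy $n/T^{2}\rightarrow 0$.

\medskip
\noindent\textbf{Keywords:} Bewley transform, panel cointegration,
heterogeneous dynamics, joint asymptotics.

\noindent\textbf{JEL Classification:} C13, C23, C33
\end{abstract}

\section{Introduction}

Many cross-country studies posit a long-run relationship that is common to all
units, while leaving each unit free to adjust to it at its own speed.
Estimators designed for this situation include the Pooled Mean Group estimator
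of Pesaran, Shin, and Smith (1999), the panel Fully Modified OLS of Pedroni
(2001), and the panel Dynamic OLS of Mark and Sul (2003). Chudik, Pesaran, and
Smith (2023), hereafter CPS, added the pooled Bewley (PB) estimator, a
closed-form instrumental variable estimator built on Bewley (1979). A different
estimator, which allows several long-run relations, is studied in Chudik,
Pesaran, and Smith (2025). This paper gives a short proof of the main
theoretical result of CPS.

That result, their Theorem 1, states that the PB estimator is
$T\sqrt{n}$-consistent and asymptotically normal when the number of units,
$n$, is of the exact order $T^{\theta}$, where $T$ is the number of periods and
$0<\theta<2$. The leading terms of the estimator are of the type studied by
Phillips and Moon (1999) and are easy to handle. The difficulty comes from
eliminating the short-run coefficients. This leaves, for each unit, an error of
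order $T^{-1/2}$ that involves two nested random inverses. To let $n$ approach
$T^{2}$, one has to show that the systematic part of this error is only of
order $T^{-1}$. The proof of CPS, the only one we know of, has eleven lemmas.
It assumes that both inverses have bounded moments, derives the limit of one of
them, and bounds a series of cross moments case by case.

Our proof has three short lemmas and rests on three observations. First, all
the relevant sampling errors of unit $i$ can be collected in one scalar,
$\varepsilon_{i}$, whose fourth moment is of order $T^{-2}$. When
$n/T^{2}\rightarrow 0$, these scalars are small for all units at once, and the
expansion of the estimator becomes a deterministic matter. Second, any linear
combination of the instruments is stationary after differencing, and
differencing can at most double the length of a vector. This controls the
projection on the instruments without any inverse moment. Third, summation by
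parts shows that the $I(1)$ regressor is nearly orthogonal to the differenced
equilibrium error. As a result the leading part of each unit's error has mean
exactly zero, and the cross moments need not be computed.

We take from CPS the split of the estimator into leading terms and a
correction. We also follow them in rotating the instruments into stationary and
integrated components, as in Sims, Stock, and Watson (1990). Expansions of
instrumental variable estimators go back to Nagar (1959), and controlling all
units on one event of high probability is standard in work on fixed effects
bias; see Hahn and Newey (2004) and Fern\'{a}ndez-Val and Lee (2013). Our
differencing bound is in the spirit of the eigenvalue bounds for
autoregressions in Lai and Wei (1983). Martingale approximation and summation
by parts are familiar from Phillips and Solo (1992) and Phillips (1995). No
result from any of these papers is used in the proof. Besides elementary
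probability, it needs only Burkholder's inequality and Lyapunov's central limit
theorem.

Section \ref{Model} sets out the model, the assumptions and the estimator, and
derives the limit distribution. Section \ref{CON} offers concluding remarks.
The three lemmas are stated and proved in Appendix A.

\section{Pooled Bewley estimator and its limit distribution\label{Model}}

The model of CPS is
\begin{align}
\Delta y_{it}&=c_{i}-\alpha_{i}(y_{i,t-1}-\beta x_{i,t-1})+u_{y,it},
\label{y}\\
\Delta x_{it}&=u_{x,it},\label{x}
\end{align}
for $i=1,\dots,n$ and $t=1,\dots,T$, with nonrandom coefficients. Denote the
equilibrium error by $\xi_{it}=y_{it}-\beta x_{it}-c_{i}/\alpha_{i}$.
Throughout, $K$ is a finite nonrandom constant that does not depend on $i$,
$t$, $n$ or $T$, and may change from place to place. We write $A=O(b)$ for the
inequality $\Vert A\Vert\leq Kb$, also when $A$ and $b$ are random, where
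$\Vert\cdot\Vert$ is the Euclidean or spectral norm.

\begin{assumption}
\label{As1}\textbf{(Coefficients)} $\sup_{i}|1-\alpha_{i}|<1$.
\end{assumption}

\begin{assumption}
\label{As2}\textbf{(Shocks)} $u_{y,it}=\delta_{i}u_{x,it}+v_{it}$. The
variables $u_{x,it}$ and $v_{it}$, for $i\geq 1$ and $t\in\mathbb{Z}$, are
mutually independent, with zero means, variances $\sigma_{xi}^{2}$ and
$\sigma_{vi}^{2}$, and eighth moments at most $K$. The following limits exist
and are positive:
\[
\omega_{x}^{2}=\lim_{n\rightarrow\infty}\frac{1}{n}\sum_{i=1}^{n}
\frac{\sigma_{xi}^{2}}{6},\qquad
\omega_{v}^{2}=\lim_{n\rightarrow\infty}\frac{1}{n}\sum_{i=1}^{n}
\frac{\sigma_{xi}^{2}\sigma_{vi}^{2}}{6\alpha_{i}^{2}}.
\]
\end{assumption}

\begin{assumption}
\label{As3}\textbf{(Initial values)}
$\xi_{i0}=\sum_{\ell=0}^{\infty}(1-\alpha_{i})^{\ell}
(u_{y,i,-\ell}-\beta u_{x,i,-\ell})$.
\end{assumption}

\begin{assumption}
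\label{As4}\textbf{(Variances)} $\inf_{i}\sigma_{xi}^{2}>0$ and
$\inf_{i}\sigma_{\xi i}^{2}>0$, where $\sigma_{\xi i}^{2}=E(\xi_{i0}^{2})$.
\end{assumption}

Solving (\ref{y}) for the level of $y_{it}$ gives the Bewley form
\begin{equation}
y_{it}=\frac{c_{i}}{\alpha_{i}}+\beta x_{it}
-\frac{1-\alpha_{i}}{\alpha_{i}}\Delta y_{it}
+\left(\frac{\delta_{i}}{\alpha_{i}}-\beta\right)\Delta x_{it}
+\frac{v_{it}}{\alpha_{i}}.\label{b}
\end{equation}
Observations for $t=1,\dots,T$ are stacked in vectors such as
$\mathbf{x}_{i}=(x_{i1},\dots,x_{iT})'$ and
$\mathbf{x}_{i,-1}=(x_{i0},\dots,x_{i,T-1})'$, and a tilde indicates that each
column has been demeaned. The short-run regressors are
$\Delta\Zt_{i}=(\Delta\tilde{\mathbf{y}}_{i},\Delta\xt_{i})$, the instruments
are $\Ht_{i}=(\tilde{\mathbf{y}}_{i,-1},\xt_{i},\xt_{i,-1})$, and
\begin{equation}
\mathbf{P}_{i}=\Ht_{i}(\Ht_{i}'\Ht_{i})^{-1}\Ht_{i}',\qquad
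\mathbf{M}_{i}=\mathbf{P}_{i}-\mathbf{P}_{i}\Delta\Zt_{i}
(\Delta\Zt_{i}'\mathbf{P}_{i}\Delta\Zt_{i})^{-1}\Delta\Zt_{i}'\mathbf{P}_{i}.
\label{mi}
\end{equation}
CPS define the PB estimator as
\begin{equation}
\hat{\beta}=\left(\sum_{i=1}^{n}\xt_{i}'\mathbf{M}_{i}\xt_{i}\right)^{-1}
\sum_{i=1}^{n}\xt_{i}'\mathbf{M}_{i}\tilde{\mathbf{y}}_{i}.\label{pb}
\end{equation}
If one of these inverses does not exist, $\hat{\beta}$ may be given any value.
The proof shows that the probability of this event tends to zero.

\begin{remark}
\label{Rimp}The assumptions of CPS imply ours. Assumption \ref{As1} is theirs.
Their Assumption 2 has IID shocks, independent across units, and asks for
sixteen moments of $v_{it}$. Their Assumption 3 sets $x_{i0}=\mu_{i,2}$ and
$c_{i}=\alpha_{i}(\mu_{i,1}-\beta\mu_{i,2})$, with $y_{i0}-\mu_{i,1}$ equal to
the series in our Assumption \ref{As3}. Part (ii) of their Assumption 4
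requires $E(\lambda_{iT}^{-2})\leq K$ for all $i$ and all $T>T_{0}$, where
$\lambda_{iT}$ is the smallest eigenvalue of the Gram matrix of
\[
\big(T^{-1}\xt_{i},\;T^{-1/2}\Delta\xt_{i},\;
T^{-1/2}\tilde{\boldsymbol{\xi}}_{i,-1}\big).
\]
Since $\lambda_{iT}$ is at most any diagonal element of this matrix,
$E(\lambda_{iT})\leq\min(\sigma_{xi}^{2},\sigma_{\xi i}^{2})$. Jensen's
inequality gives $E(\lambda_{iT})\geq K^{-1/2}$, and our Assumption \ref{As4}
follows. Part (i) of their Assumption 4, a second inverse moment condition, is
not needed.
\end{remark}

\subsection{Asymptotic results}

Let Assumptions \ref{As1}--\ref{As4} hold, and let $n,T\rightarrow\infty$ with
$n/T^{2}\rightarrow 0$. The matrix $\mathbf{M}_{i}$ annihilates constants and
$\Delta\Zt_{i}$. Hence, by (\ref{b}), whenever the inverses exist,
\begin{equation}
T\sqrt{n}\,(\hat{\beta}-\beta)=
\left(\frac{1}{n}\sum_{i=1}^{n}\frac{\xt_{i}'\mathbf{M}_{i}\xt_{i}}{T^{2}}
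\right)^{-1}
\frac{1}{\sqrt{n}}\sum_{i=1}^{n}
\frac{\xt_{i}'\mathbf{M}_{i}\mathbf{v}_{i}}{\alpha_{i}T}.\label{ratio}
\end{equation}
We remove $\mathbf{M}_{i}$ from this expression with the help of three scalars,
each a function of the shocks of unit $i$ alone. Two of them are
\begin{equation}
\chi_{i}=\frac{\xt_{i}'\Delta\mathbf{x}_{i}}{T},\qquad
r_{i}=\frac{\chi_{i}}{T}\sum_{t=1}^{T}
\left(\frac{u_{x,it}}{\sigma_{xi}^{2}}
+\frac{(\delta_{i}-\beta)\xi_{i,t-1}}{\alpha_{i}\sigma_{\xi i}^{2}}\right)
v_{it}.\label{r}
\end{equation}
The third is the measure of sampling error, $\varepsilon_{i}\geq 0$, defined in
(\ref{eps}). Lemma \ref{Lmom} in Appendix A shows that $\chi_{i}$,
$\xt_{i}'\xt_{i}/T^{2}$ and $\xt_{i}'\mathbf{v}_{i}/T$ have fourth moments at
most $K$, and that
\begin{equation}
E(\varepsilon_{i}^{4})\leq\frac{K}{T^{2}},\qquad E(r_{i})=0,\qquad
E(r_{i}^{2})\leq\frac{K}{T},\qquad
E(\xt_{i}'\xt_{i})=\frac{\sigma_{xi}^{2}(T^{2}-1)}{6}.\label{mom}
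\end{equation}
Lemma \ref{Lexp} provides a constant $\varepsilon_{\ast}>0$ such that, whenever
$\varepsilon_{i}\leq\varepsilon_{\ast}$, the inverses in (\ref{mi}) exist and
\begin{align}
\frac{\xt_{i}'\mathbf{M}_{i}\xt_{i}}{T^{2}}
&=\frac{\xt_{i}'\xt_{i}}{T^{2}}+O\left(\frac{1+\chi_{i}^{2}}{T}\right),
\label{e1}\\
\frac{\xt_{i}'\mathbf{M}_{i}\mathbf{v}_{i}}{T}
&=\frac{\xt_{i}'\mathbf{v}_{i}}{T}-r_{i}
+O\big((1+|\chi_{i}|)\,\varepsilon_{i}^{2}\big).\label{e2}
\end{align}
By Markov's inequality,
\[
\Pr\Big(\max_{i\leq n}\varepsilon_{i}>\varepsilon_{\ast}\Big)
\leq\varepsilon_{\ast}^{-4}\sum_{i=1}^{n}E(\varepsilon_{i}^{4})
\leq\frac{Kn}{T^{2}}\rightarrow 0.
\]
So, with probability tending to one, (\ref{e1}) and (\ref{e2}) hold for all
units simultaneously and can be substituted in (\ref{ratio}).

In the denominator, the average of the independent variables
$\xt_{i}'\xt_{i}/T^{2}$ has mean tending to $\omega_{x}^{2}$ and variance at
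most $K/n$. The average of the bounds $(1+\chi_{i}^{2})/T$ has mean at most
$K/T$. The denominator therefore converges in probability to
$\omega_{x}^{2}>0$.

Since $1/\alpha_{i}\leq K$, the numerator becomes
\[
\frac{1}{\sqrt{n}}\sum_{i=1}^{n}\frac{\xt_{i}'\mathbf{v}_{i}}{\alpha_{i}T}
-\frac{1}{\sqrt{n}}\sum_{i=1}^{n}\frac{r_{i}}{\alpha_{i}}
+O\left(\frac{1}{\sqrt{n}}\sum_{i=1}^{n}(1+|\chi_{i}|)\,\varepsilon_{i}^{2}
\right).
\]
The second term has mean zero and variance at most $K/T$. By the
Cauchy--Schwarz inequality, the bound in the third term has mean at most
$K\sqrt{n}/T$. Both terms thus vanish in probability. The first term is a sum
of $n$ independent variables. Because $\xt_{i}$ and $\mathbf{v}_{i}$ are
independent, these variables have zero means, and their variances add up to
\[
\frac{1}{n}\sum_{i=1}^{n}
\frac{\sigma_{vi}^{2}E(\xt_{i}'\xt_{i})}{\alpha_{i}^{2}T^{2}}
\rightarrow\omega_{v}^{2}>0.
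\]
Their fourth moments add up to at most $K/n$. By Lyapunov's central limit
theorem for triangular arrays, the first term converges in distribution to
$N(0,\omega_{v}^{2})$. Slutsky's theorem completes the proof of the following
result.

\begin{theorem}
\label{T1}In model (\ref{y})--(\ref{x}), under Assumptions
\ref{As1}--\ref{As4}, the PB estimator (\ref{pb}) satisfies
\[
T\sqrt{n}\,(\hat{\beta}-\beta)\rightarrow_{d}N(0,\Omega),\qquad
\Omega=\omega_{x}^{-4}\omega_{v}^{2},
\]
as $n,T\rightarrow\infty$ with $n/T^{2}\rightarrow 0$.
\end{theorem}

\begin{remark}
If $n$ is of order $T^{\theta}$ with $0<\theta<2$, then $n/T^{2}\rightarrow 0$.
In view of Remark \ref{Rimp}, Theorem \ref{T1} contains Theorem 1 of CPS. As in
their statement, there is no upper bound on $|\delta_{i}|$ and no lower bound
on the individual $\sigma_{vi}^{2}$. Theorem \ref{T1} also covers IID shocks
$u_{x,it}$ whose distribution has an atom. In that case
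$\Delta\xt_{i}=\mathbf{0}$ with positive probability for every $T$, so that
$E(\lambda_{iT}^{-2})$ is infinite.
\end{remark}

\section{Conclusion\label{CON}}

The joint limit distribution of the PB estimator follows from a few moment
bounds and a deterministic expansion that holds for all units at once. The
condition $n/T^{2}\rightarrow 0$ is used twice: to make every
$\varepsilon_{i}$ small, and to make the sum of the quadratic remainders
negligible. The expectation of an expression involving $\mathbf{P}_{i}$ or
$\mathbf{M}_{i}$ is never taken, which is why the high-level eigenvalue
conditions can be dropped. As in the theorem of CPS, the result concerns a
single regressor and cross-sectionally independent shocks.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bewley, R. A. (1979). The direct estimation of the equilibrium response
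in a linear dynamic model. \emph{Economics Letters} 3, 357--361.
\item Burkholder, D. L. (1973). Distribution function inequalities for
martingales. \emph{Annals of Probability} 1, 19--42.
\item Chudik, A., M. H. Pesaran, and R. P. Smith (2023). Pooled Bewley
estimator of long run relationships in dynamic heterogenous panels.
arXiv:2311.02196.
\item Chudik, A., M. H. Pesaran, and R. P. Smith (2025). Analysis of multiple
long-run relations in panel data models. arXiv:2506.02135.
\item Fern\'{a}ndez-Val, I. and J. Lee (2013). Panel data models with
nonadditive unobserved heterogeneity: Estimation and inference.
\emph{Quantitative Economics} 4, 453--481.
\item Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for
nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\item Lai, T. L. and C. Z. Wei (1983). Asymptotic properties of general
autoregressive models and strong consistency of least-squares estimates of
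their parameters. \emph{Journal of Multivariate Analysis} 13, 1--23.
\item Mark, N. C. and D. Sul (2003). Cointegration vector estimation by panel
DOLS and long-run money demand. \emph{Oxford Bulletin of Economics and
Statistics} 65, 655--680.
\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class
estimators of the parameters in simultaneous equations. \emph{Econometrica} 27,
575--595.
\item Pedroni, P. (2001). Purchasing power parity tests in cointegrated panels.
\emph{Review of Economics and Statistics} 83, 727--731.
\item Pesaran, M. H., Y. Shin, and R. P. Smith (1999). Pooled mean group
estimation of dynamic heterogeneous panels. \emph{Journal of the American
Statistical Association} 94, 621--634.
\item Phillips, P. C. B. (1995). Fully modified least squares and vector
autoregression. \emph{Econometrica} 63, 1023--1078.
\item Phillips, P. C. B. and H. R. Moon (1999). Linear regression limit theory
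for nonstationary panel data. \emph{Econometrica} 67, 1057--1111.
\item Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes.
\emph{Annals of Statistics} 20, 971--1001.
\item Sims, C. A., J. H. Stock, and M. W. Watson (1990). Inference in linear
time series models with some unit roots. \emph{Econometrica} 58, 113--144.
\end{list}}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Mathematical derivations}

Section \ref{A1} fixes notation, and Section \ref{A2} proves the lemmas. Both
concern a single unit, so the subscript $i$ is dropped. Assumptions
\ref{As1}--\ref{As4} are in force, and $T\geq 2$.

\subsection{Notations and definitions\label{A1}}

Write $\Vert X\Vert_{p}=(E|X|^{p})^{1/p}$. For a martingale difference sequence
$\{d_{t}\}$ and $p\geq 2$,
\begin{equation}
\Big\Vert\sum_{t=1}^{m}d_{t}\Big\Vert_{p}^{2}
\leq C_{p}\Big\Vert\sum_{t=1}^{m}d_{t}^{2}\Big\Vert_{p/2}
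\leq C_{p}\sum_{t=1}^{m}\Vert d_{t}\Vert_{p}^{2},\label{burk}
\end{equation}
where $C_{p}$ depends only on $p$. The first inequality is Burkholder's (1973,
Theorem 3.2), and the second is Minkowski's.

Let $u_{t}=u_{x,it}$, $\sigma=\sigma_{xi}$, $\rho=1-\alpha$,
$\kappa=1/\sigma_{\xi i}$ and $\gamma=\kappa(\delta-\beta)$. By
(\ref{y})--(\ref{x}), the standardized equilibrium error
$\eta_{t}=\kappa\xi_{it}$ satisfies
\begin{equation}
\Delta\eta_{t}=-\alpha\eta_{t-1}+e_{t},\qquad e_{t}=\gamma u_{t}+\kappa v_{t}.
\label{ar}
\end{equation}
By Assumption \ref{As3}, $\eta_{t}=\sum_{\ell\geq 0}\rho^{\ell}e_{t-\ell}$,
which also serves to define $\eta_{t}$ for $t<0$. Thus $E(\eta_{t}^{2})=1$ and
$\gamma^{2}\sigma^{2}\leq E(e_{t}^{2})=1-\rho^{2}\leq 1$. It follows from the
assumptions that
\[
1/\alpha,\quad\sigma,\quad 1/\sigma,\quad\kappa,\quad|\gamma|
\quad\text{and}\quad\Vert\eta_{t}\Vert_{8}\quad\text{are all at most }K.
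\]

A bar denotes an average over $t=1,\dots,T$, and we put
$\tilde{x}_{t}=x_{t}-\bar{x}$ for $0\leq t\leq T$. The vector
$\boldsymbol{\phi}_{t}=(1,u_{t},\eta_{t-1},u_{t+1},v_{t})'$ has independent
components, so its second moment matrix is
$\boldsymbol{\Sigma}=\mathrm{diag}(1,\sigma^{2},1,\sigma^{2},\sigma_{vi}^{2})$.
With the convention $0/0=0$, define
\begin{equation}
\varepsilon=\max_{m\in\{T-1,T\}}\Big\Vert\frac{1}{m}\sum_{t=1}^{m}
\boldsymbol{\phi}_{t}\boldsymbol{\phi}_{t}'-\boldsymbol{\Sigma}\Big\Vert
+\frac{|\xt'\Delta\boldsymbol{\eta}|}{T}
+\frac{|\xt'\mathbf{v}|}{\sqrt{T}\,\Vert\xt\Vert}.\label{eps}
\end{equation}

Finally, let $\mathbf{W}$ be the $T\times 2$ matrix with rows
$\mathbf{w}_{t}'=(u_{t}/\sigma,\eta_{t-1})$, and let
$\mathbf{g}=\mathbf{W}'\mathbf{v}/T$ and
$\boldsymbol{\pi}=(1/\sigma,\gamma/\alpha)'$. Then (\ref{r}) reads
$r=\chi\boldsymbol{\pi}'\mathbf{g}$. By the first term of (\ref{eps}), each of
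$\mathbf{g}$, $\bar{\mathbf{w}}$, $\bar{v}$ and
$\mathbf{W}'\mathbf{W}/T-\mathbf{I}_{2}$ is $O(\varepsilon)$. Hence, for
$\varepsilon\leq 1$,
\begin{equation}
\Wt'\Wt/T=\mathbf{I}_{2}+O(\varepsilon),\qquad
\Wt'\mathbf{v}/T=\mathbf{g}+O(\varepsilon^{2})=O(\varepsilon).\label{ww}
\end{equation}

\subsection{Lemmas: Statements and proofs\label{A2}}

Only the first lemma involves probability. The other two hold sample by sample.

\begin{lemma}
\label{Lmom}The fourth moments of $\chi$, $\xt'\xt/T^{2}$ and
$\xt'\mathbf{v}/T$ are at most $K$, and (\ref{mom}) holds.
\end{lemma}

\begin{proof}
\emph{Stationary terms.} Let $\zeta_{t}$ be any element of
$\boldsymbol{\phi}_{t}\boldsymbol{\phi}_{t}'-\boldsymbol{\Sigma}$, so that
$\Vert\zeta_{t}\Vert_{4}\leq K$. Take $\varrho=\rho$ if $\zeta_{t}=\eta_{t-1}$,
take $\varrho=\rho^{2}$ if $\zeta_{t}=\eta_{t-1}^{2}-1$, and take $\varrho=0$
otherwise. Since $\eta_{t}=\rho\eta_{t-1}+e_{t}$ and the shocks are
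independent, $d_{t}=\zeta_{t}-\varrho\zeta_{t-1}$ is in each case a martingale
difference sequence. Moreover,
$(1-\varrho)\sum_{t=1}^{m}\zeta_{t}=\sum_{t=1}^{m}d_{t}
+\varrho(\zeta_{0}-\zeta_{m})$. By (\ref{burk}) and Assumption \ref{As1},
\begin{equation}
\Big\Vert\sum_{t=1}^{m}\zeta_{t}\Big\Vert_{4}\leq K\sqrt{m}.\label{st}
\end{equation}

\emph{Terms involving $\xt$.} As $\tilde{x}_{t}$ is an average of the
increments $x_{t}-x_{s}$, (\ref{burk}) gives
$\Vert\tilde{x}_{t}\Vert_{8}\leq K\sqrt{T}$. Hence
$\Vert\xt'\xt\Vert_{4}\leq KT^{2}$. Also,
\[
E(\xt'\xt)=\frac{1}{T}\sum_{1\leq s<t\leq T}E(x_{t}-x_{s})^{2}
=\frac{\sigma^{2}}{T}\sum_{1\leq s<t\leq T}(t-s)
=\frac{\sigma^{2}(T^{2}-1)}{6}.
\]
Summation by parts yields
\[
2\,\xt'\mathbf{u}=\tilde{x}_{T}^{2}-\tilde{x}_{0}^{2}+\sum_{t=1}^{T}u_{t}^{2},
\qquad
\xt'\Delta\boldsymbol{\eta}=\tilde{x}_{T}\eta_{T}-\tilde{x}_{0}\eta_{0}
-\sum_{t=1}^{T}u_{t}\eta_{t-1}.
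\]
The first identity gives $\Vert\chi\Vert_{4}\leq K$. The second, with the
Cauchy--Schwarz inequality and (\ref{st}), gives
$\Vert\xt'\Delta\boldsymbol{\eta}\Vert_{4}\leq K\sqrt{T}$. Applying
(\ref{burk}) conditionally on $\xt$, we obtain
$E[(\xt'\mathbf{v})^{4}\mid\xt]\leq K\Vert\xt\Vert^{4}$. So both
$\xt'\mathbf{v}/T$ and $\xt'\mathbf{v}/\Vert\xt\Vert$ have fourth moments at
most $K$. All three terms of (\ref{eps}) have now been bounded, and
$\Vert\varepsilon\Vert_{4}\leq K/\sqrt{T}$.

\emph{The term $r$.} The vector $\chi\mathbf{w}_{t}$ is a function of
$\{u_{s}:s\in\mathbb{Z}\}$ and $\{v_{s}:s<t\}$, so it is independent of
$v_{t}$. Therefore $E(r)=0$. Since $r=O(|\chi|\varepsilon)$, we also have
$E(r^{2})\leq K\Vert\chi\Vert_{4}^{2}\Vert\varepsilon\Vert_{4}^{2}\leq K/T$.
\end{proof}

\begin{lemma}
\label{Lproj}There is a constant $\varepsilon_{\ast}\in(0,1]$, not depending on
$i$ or $T$, such that if $\varepsilon\leq\varepsilon_{\ast}$, then $\Ht$ has
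full column rank and $\Vert\mathbf{P}\mathbf{v}\Vert\leq K\sqrt{T}\,\varepsilon$.
\end{lemma}

\begin{proof}
The columns of $(\Wt,\xt)$ are a nonsingular linear transformation of those of
$\Ht$. Take any combination $\mathbf{h}=\Wt\mathbf{b}+b_{3}\xt$, where
$\mathbf{b}=(b_{1},b_{2})'$. By (\ref{ar}), for $1\leq t<T$,
\[
h_{t+1}-h_{t}=\boldsymbol{\nu}'\mathbf{f}_{t}+\kappa b_{2}v_{t},
\qquad
\mathbf{f}_{t}=\begin{pmatrix}u_{t}/\sigma\\ \eta_{t-1}\\ u_{t+1}/\sigma
\end{pmatrix},
\qquad
\boldsymbol{\nu}=\begin{pmatrix}\gamma\sigma b_{2}-b_{1}\\ -\alpha b_{2}\\
b_{1}+\sigma b_{3}\end{pmatrix}.
\]
Solving for $b_{2}$, $b_{1}$ and $b_{3}$ in turn shows that
$\Vert\mathbf{b}\Vert+|b_{3}|\leq K\Vert\boldsymbol{\nu}\Vert$. By (\ref{eps}),
the averages of $\mathbf{f}_{t}\mathbf{f}_{t}'$ and $\mathbf{f}_{t}v_{t}$ over
$1\leq t<T$ are $\mathbf{I}_{3}+O(\varepsilon)$ and $O(\varepsilon)$. Expanding
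the square and dropping the nonnegative terms $(\kappa b_{2}v_{t})^{2}$,
\[
4\Vert\mathbf{h}\Vert^{2}\geq\sum_{t=1}^{T-1}(h_{t+1}-h_{t})^{2}
\geq(T-1)(1-K\varepsilon)\Vert\boldsymbol{\nu}\Vert^{2}.
\]
Choose $\varepsilon_{\ast}\leq 1$ with $K\varepsilon_{\ast}\leq 1/2$ for the
constant in this display. Then
$\sqrt{T}(\Vert\mathbf{b}\Vert+|b_{3}|)\leq K\Vert\mathbf{h}\Vert$, which
proves the rank statement. By (\ref{ww}),
$\Vert\Wt\mathbf{b}\Vert\leq K\Vert\mathbf{h}\Vert$, and so
$|b_{3}|\,\Vert\xt\Vert=\Vert\mathbf{h}-\Wt\mathbf{b}\Vert
\leq K\Vert\mathbf{h}\Vert$. Using (\ref{ww}) and the last term of (\ref{eps}),
\[
|\mathbf{h}'\mathbf{v}|
\leq KT\varepsilon\Vert\mathbf{b}\Vert
+\sqrt{T}\,\varepsilon\,|b_{3}|\,\Vert\xt\Vert
\leq K\sqrt{T}\,\varepsilon\,\Vert\mathbf{h}\Vert.
\]
Now take $\mathbf{h}=\mathbf{P}\mathbf{v}$, for which
$\mathbf{h}'\mathbf{v}=\Vert\mathbf{h}\Vert^{2}$.
\end{proof}

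\begin{lemma}
\label{Lexp}The constant $\varepsilon_{\ast}$ can be chosen so that, if
$\varepsilon\leq\varepsilon_{\ast}$, the inverses in (\ref{mi}) exist and
(\ref{e1})--(\ref{e2}) hold.
\end{lemma}

\begin{proof}
Let $\mathbf{k}=(0,\kappa/\alpha)'$. By (\ref{ar}), the following two
expressions define the same $T\times 2$ matrix:
\begin{equation}
\mathbf{S}=\mathbf{W}-\mathbf{v}\mathbf{k}'
=\left(\frac{\mathbf{u}}{\sigma},\;
\frac{\gamma\mathbf{u}-\Delta\boldsymbol{\eta}}{\alpha}\right).\label{S}
\end{equation}
Since $u_{t}=\Delta x_{t}$ and
$\Delta\eta_{t}=\kappa(\Delta y_{t}-\beta\Delta x_{t})$, the columns of
$\tilde{\mathbf{S}}$ are a nonsingular linear transformation of those of
$\Delta\Zt$. We may therefore replace $\Delta\Zt$ by $\tilde{\mathbf{S}}$ in
(\ref{mi}). The second expression in (\ref{S}) and the middle term of
(\ref{eps}) give
\[
\mathbf{a}\equiv\tilde{\mathbf{S}}'\xt/T=\chi\boldsymbol{\pi}+O(\varepsilon).
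\]
The first expression gives
$\mathbf{P}\tilde{\mathbf{S}}=\Wt-\mathbf{P}\mathbf{v}\mathbf{k}'$. Hence, by
(\ref{ww}) and Lemma \ref{Lproj},
\[
\mathbf{B}\equiv\frac{\tilde{\mathbf{S}}'\mathbf{P}\tilde{\mathbf{S}}}{T}
=\mathbf{I}_{2}+O(\varepsilon),\qquad
\mathbf{q}\equiv\frac{\tilde{\mathbf{S}}'\mathbf{P}\mathbf{v}}{T}
=\frac{\Wt'\mathbf{v}-\mathbf{k}\Vert\mathbf{P}\mathbf{v}\Vert^{2}}{T}
=\mathbf{g}+O(\varepsilon^{2}).
\]
After reducing $\varepsilon_{\ast}$ if necessary, $\mathbf{B}$ is invertible
and $\mathbf{B}^{-1}=\mathbf{I}_{2}+O(\varepsilon)$. Because
$\mathbf{P}\xt=\xt$, definition (\ref{mi}) yields
\[
\frac{\xt'\mathbf{M}\xt}{T^{2}}=\frac{\xt'\xt}{T^{2}}
-\frac{\mathbf{a}'\mathbf{B}^{-1}\mathbf{a}}{T},\qquad
\frac{\xt'\mathbf{M}\mathbf{v}}{T}=\frac{\xt'\mathbf{v}}{T}
-\mathbf{a}'\mathbf{B}^{-1}\mathbf{q}.
\]
Here $\mathbf{a}'\mathbf{B}^{-1}\mathbf{a}=O(1+\chi^{2})$, which proves
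(\ref{e1}). As $\mathbf{g}=O(\varepsilon)$, we have
$\mathbf{B}^{-1}\mathbf{q}=\mathbf{g}+O(\varepsilon^{2})$, and so
\[
\mathbf{a}'\mathbf{B}^{-1}\mathbf{q}
=\chi\boldsymbol{\pi}'\mathbf{g}+O\big((1+|\chi|)\,\varepsilon^{2}\big).
\]
Since $\chi\boldsymbol{\pi}'\mathbf{g}=r$, this proves (\ref{e2}).
\end{proof}

\end{document}
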